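\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\CS}{\mathrm{CS}}
\DeclareMathOperator*{\median}{median}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Expected Error of Count-Min and Count-Sketch\\ under Arbitrary Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-Min and Count-Sketch are the standard hashing-based methods for estimating how often items occur in a data stream. Aamand, Indyk and Vakilian found the order of the expected error of Count-Min when the frequencies follow Zipf's law. For Count-Sketch with $k$ rows their bounds differ by a factor of $\log k$. They left further gaps for steeper power laws and for the learned version of Count-Sketch.

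We determine the expected error of Count-Min up to an absolute constant for \emph{every} frequency vector, every query, and every number of rows and buckets. On $n$ Zipfian items, with $k\ge2$ rows of $B\le n/k$ buckets, the error is $(\ln(n/B)-\ln\ln 2k\pm O(1))/B$.

For Count-Sketch we give a formula that is tight for every vector when $k$ is bounded, and for every $k$ when the frequencies satisfy a doubling condition. In the remaining cases we give a bound that is optimal among bounds monotone in the frequencies, up to constant factors in the error and the width. These results close all three gaps. In particular, the error of Count-Sketch under Zipf's law is $\Theta(1/(B\sqrt k))$ for $k\ge3$, and the constant tends to $(\pi/2)^{3/2}$ as $k$ and $B$ grow.
\end{abstract}

\section{Introduction}

Algorithms for data streams often do much better on real inputs than their worst-case guarantees suggest. Learning-augmented algorithms try to widen this advantage by adapting to the data. To judge what such an adaptation gains, one needs to know how the original algorithm performs on the same data.

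We study this question for frequency estimation. A stream contains item $i\in[n]$ with frequency $f_i$, and a small summary of the stream must return an estimate $\tilde f_i$. Count-Min (CM)~\cite{CM05a} and Count-Sketch (CS)~\cite{CCFC02} hash each item to one of $B$ counters in each of $k$ rows. They combine the $k$ counters of an item by a minimum and by a median, respectively. Hsu, Indyk, Katabi and Vakilian~\cite{HIKV19} introduced learned versions, in which the items predicted to be heavy are counted exactly, and compared the algorithms by their expected error.

Aamand, Indyk and Vakilian~\cite{AIV19} analyzed this error for the Zipfian frequencies $f_i=1/i$; the analysis also appears in~\cite{ACNSV23}. Their main theorem states that CM has expected error $\Theta(\log(n/B)/B)$ when $k\ge2$ and $n\ge kB$. For CS they placed the error between $\Omega(1/(B\sqrt k\log k))$ and $O(1/(B\sqrt k))$. Less was known for other inputs. Already for $f_i=i^{-\alpha}$ with $\alpha>1$, their upper and lower bounds for CM differ by a factor of at least $C^k(\log B)^{k/\alpha+1}$. They also asked for the error of learned CS when few items are counted exactly~\cite[Remark~5.6]{AIV19}.

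\subsection{Our results}

We remove the Zipfian assumption from the main theorem of~\cite{AIV19} and settle these questions. Fix a query, let $x_1\ge x_2\ge\cdots$ be the frequencies of the other items, and write $x_{>s}=(x_j)_{j>s}$. Put $p=1/B$ and $q=1-p$.
\begin{itemize}
\item For all $x$, $k$ and $B\ge2$, the expected error of CM is within an absolute constant factor of
\begin{equation}\label{eq:introCM}
\sum_{j\ge1}(x_j-x_{j+1})(1-q^j)^k+
\min\left\{rx_{a+1}+\frac{\|x_{>b}\|_1}{B}:\binom{b-a}{r}p^rq^{b-r}\ge\frac1{2k}\right\},
\end{equation}
where $a,b,r$ range over nonnegative integers with $a+r\le b$ (Theorem~\ref{thm:cm}).
\item The expected error of CS is of order
\begin{equation}\label{eq:Phi}
\Phi(x)=\frac1B\sum_{j<B}\left(\frac jB\right)^{(k-1)/2}x_j+\frac{\|x_{>B}\|_2}{\sqrt{kB}}.
\end{equation}
This holds for every $x$ with constants depending on $k$. It holds with constants independent of $k$ if $x$ is \emph{regular}, meaning that $x_{2j}=\Omega(x_j)$ for $2j<kB$ (Theorem~\ref{thm:cs}).
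\item For irregular vectors and unbounded $k$, halving one frequency can increase the error of CS by an unbounded factor. For this regime we find the best upper bound that is monotone in the frequencies, up to constant factors in the error and in $B$ (Theorem~\ref{thm:csall}).
\end{itemize}

Table~\ref{tbl} lists the consequences. Throughout, $B$ is the number of buckets \emph{per row}; substituting $B/k$ for $B$ gives the bounds for a total of $B$ buckets. As in the corresponding theorems of~\cite{AIV19}, the hash functions are fully random.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|ll}
\toprule
& \cite{AIV19} & This paper\\
\midrule
CM, any input & --- & order of \eqref{eq:introCM}\\
CM, Zipf & $\Theta\big(\frac{\log(n/B)}B\big)$ & $\frac{\ln(n/B)-\ln\ln 2k\pm O(1)}{B}$\\
CM, exponent $1<\alpha<k$ & $\Omega\big(\frac1{(B\log k)^\alpha}\big)$ and $O\big(\frac{C^k(\log B)^{k/\alpha+1}}{B^\alpha}\big)$ & $\Theta\big(\frac{\log k}{(B\log k)^\alpha}\big)$\\
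CS, regular input or bounded $k$ & --- & order of \eqref{eq:Phi}\\
CS, Zipf & $\Omega\big(\frac1{B\sqrt k\log k}\big)$ and $O\big(\frac1{B\sqrt k}\big)$ & $\Theta\big(\frac1{B\sqrt k}\big)$\\
Learned CS, Zipf & $\Omega\big(\frac1{kB}\big)$ & $\Theta\big(\frac1{\sqrt{kB(B_1+B)}}\big)$\\
\bottomrule
\end{tabular}
\caption{Expected error of one query. The power-law entries assume $k>1$ and at least $kB$ sketched items. In the last line the $B_1\le n/2$ heaviest items are counted exactly and another item is queried.}\label{tbl}
\end{table}

The formulas also say how many rows to use. Under a power law with exponent $\alpha>1$ and a given total number of counters, the best order of error is attained by a constant number of rows. This number must exceed $\alpha$ for CM and $2\alpha-1$ for CS (Appendix~\ref{app:power}).

\subsection{Related work}

Upper bounds in terms of the tail of the frequency vector go back to~\cite{CCFC02} for CS and~\cite{CM05b} for CM. Minton and Price~\cite{MP14} showed that the typical error of CS is $O(\|x_{>B}\|_2/\sqrt{kB})$, which is the second term of~\eqref{eq:Phi}. Their matching lower bound is for a worst-case input, and they examined tightness on power laws by simulation. Larsen, Pagh and T\v{e}tek~\cite{LPT21} bounded moments of the error of CS by the $\ell_1$ and $\ell_2$ norms of the input. For CM, Ting~\cite{Ting18} obtained error estimates at query time from the observed counters. Inami and Matsui~\cite{IM26} describe the general computation of the expected error as difficult and carry it out for one row. We know of no earlier two-sided formula for arbitrary inputs and an arbitrary number of rows.

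Another line of work lowers the frequency-weighted error on Zipfian streams by using other algorithms, for example by rounding small estimates to zero~\cite{ACNSV23,ACGSW25,SB26}. Our results concern CM and CS themselves.

\subsection{Our techniques}

As in~\cite{CCFC02,CM05b,AIV19}, we treat heavy and light items separately. For arbitrary inputs the dividing point has to depend on both $k$ and the frequencies.

\subparagraph*{Count-Min.} A row can have small error in many ways, by having few collisions at each of many scales. We show that one scale suffices. For every $t$, the event that a row has error at most $t$ is no more probable than some event of a simple form: there is no collision with the $a$ heaviest items, and there are exactly $r$ with the next $b-a$. On that event the mean error is $O(t)$. The proof applies the exponential moment method to the first $b$ items. It loses a factor exponential in $t/x_b$, but we choose $b$ so that the remaining items gain this factor back. The upper bound comes from an explicit rule for selecting a row.

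\subparagraph*{Count-Sketch.} We write the expected error as an integral of the quantile function of one row. Upper bounds on the quantiles come from the small-ball inequality of~\cite{MP14}. For lower bounds, we show that regularity forces the characteristic function of a row to decay, and apply Esseen's inequality~\cite{Ess66}. For irregular vectors we perturb the frequencies and use Ball's cube slicing theorem~\cite{Ball86}. Under Zipf's law a rescaled row converges to a Cauchy variable, as the series representation of stable laws~\cite{LWZ81} suggests. A local version of this limit gives the constant $(\pi/2)^{3/2}$.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:cm} and~\ref{sec:cs} treat CM and CS, and Section~\ref{sec:learned} treats learned CS. Appendix~\ref{app:power} evaluates the formulas for general exponents. Appendix~\ref{app:tools} states the known inequalities that we use.

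\section{Preliminaries}\label{sec:prelim}

Constants in asymptotic notation are absolute unless a subscript shows what they depend on.

\subparagraph*{Count-Min and Count-Sketch.} Let $f_1,\dots,f_n\ge0$, $k\ge1$ and $B\ge2$. For $\ell\in[k]$, let $h_\ell:[n]\to[B]$ and $s_\ell:[n]\to\{-1,1\}$ be independent, fully random functions. The estimates returned by CM and CS are, respectively,
\[
\tilde f_i=\min_{\ell\in[k]}\sum_{j:h_\ell(j)=h_\ell(i)}f_j
\qquad\text{and}\qquad
\tilde f_i=\median_{\ell\in[k]}\sum_{j:h_\ell(j)=h_\ell(i)}s_\ell(i)s_\ell(j)f_j .
\]
For CS we always take $k$ odd.

\subparagraph*{Estimation Error.} Fix $i$. Sort the other frequencies as $x_1\ge x_2\ge\cdots$ and pad with infinitely many zeros. Let $\eta_{\ell j}$ be Bernoulli variables of mean $p=1/B$ and let $\sigma_{\ell j}$ be uniform signs, all independent. The errors of row $\ell$ in the two sketches are distributed as
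$Z_\ell=\sum_jx_j\eta_{\ell j}$ and $X_\ell=\sum_jx_j\eta_{\ell j}\sigma_{\ell j}$.
Hence $\E|\tilde f_i-f_i|$ equals
\[
\CM(x)=\E\min_\ell Z_\ell\qquad\text{or}\qquad \CS(x)=\E\big|\median_\ell X_\ell\big|.
\]
Averaging over $i$ gives the error under any query distribution. We omit $\ell$ when discussing a single row. For real $s\ge0$ let
\[
T(s)=\|x_{>s}\|_1/B,\qquad S(s)=\|x_{>s}\|_2/\sqrt B,\qquad S=S(B).
\]
We freely use the bounds $e^{-2/B}\le q\le e^{-1/B}$ and $\frac12\min(1,j/B)\le1-q^j\le\min(1,j/B)$. For $\theta>0$, independence gives
\begin{equation}\label{eq:laplace}
\E e^{-\theta Z}\le\exp\Big(-p\sum_j(1-e^{-\theta x_j})\Big)\le\exp\Big(-\frac p2\sum_j\min(1,\theta x_j)\Big).
\end{equation}
Comparison with an integral gives
\begin{equation}\label{eq:riemann}
\frac1B\sum_{1\le j<B}(j/B)^s\le\frac1{s+1}\qquad(s>-1).
\end{equation}

\subparagraph*{Zipfian and Regular Frequencies.} The Zipfian frequencies with exponent $\alpha$ are $f_j=j^{-\alpha}$. For every query they give $(j+1)^{-\alpha}\le x_j\le j^{-\alpha}$ for $j<n$. For $D\ge1$, call $x$ \emph{$D$-regular} if
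\[
x_{2j}\ge x_j/D\qquad\text{whenever }2j<kB.
\]
Zipfian frequencies with $n\ge kB$ give a $3^\alpha$-regular $x$.

\section{Tight Bounds for Count-Min with Arbitrary Frequencies}\label{sec:cm}

Let $G_\ell$ be the smallest $j$ with $\eta_{\ell j}=1$, and let $J=\max_\ell G_\ell$. Then $\Pr[J\le j]=(1-q^j)^k$. Define
\[
H=\E x_J=\sum_{j\ge1}(x_j-x_{j+1})(1-q^j)^k.
\]
A \emph{pattern} is a triple $(a,b,r)$ of nonnegative integers with $a+r\le b$. A row \emph{shows} the pattern if $\eta_j=0$ for all $j\le a$ and $\sum_{a<j\le b}\eta_j=r$. This has probability
\[
P(a,b,r)=\binom{b-a}{r}p^rq^{b-r}.
\]
The \emph{cost} of the pattern is $rx_{a+1}+T(b)$, and the pattern is \emph{likely} if $P(a,b,r)\ge1/(2k)$. For instance, $(0,0,0)$ is likely. Let $\tau$ be the smallest cost of a likely pattern. Our main result says that $H$ and $\tau$ determine the error.

\begin{theorem}\label{thm:cm}
For every nonnegative frequency vector, every query, and all $k\ge1$ and $B\ge2$,
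\[
\CM(x)=\Theta(H+\tau).
\]
\end{theorem}

The lower bound rests on the following comparison, which loses nothing in the probability.

\begin{lemma}\label{lem:pattern}
For every $t>0$ there is a pattern of cost at most $13t$ with $P(a,b,r)\ge\Pr[Z\le t]$.
\end{lemma}

\begin{proof}
Let $a_0$ be the number of entries larger than $t$. The event $Z\le t$ requires $\eta_j=0$ for all $j\le a_0$. So if $T(a_0)\le11t$, the pattern $(a_0,a_0,0)$ works.

Otherwise let $b>a_0$ be the least integer with $T(b)\le11t$. Since $T(b)+px_b>11t$, we have $0<x_b\le t$ and $T(b)>10t$. Put $R=t/x_b$ and write $Z=Z'+Z''$, where $Z'$ contains the terms with $j\le b$. Markov's inequality and~\eqref{eq:laplace}, applied to $Z''$ with $\theta=1/x_b$, give
\begin{equation}\label{eq:gain}
\Pr[Z''\le t]\le\exp\Big(R-\frac{T(b)}{2x_b}\Big)\le e^{-4R}.
\end{equation}

Partition the indices in $(a_0,b]$ into the classes
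\[
I_d=\{j\le b: t/d<x_j\le2t/d\},\qquad d=2,4,8,\dots
\]
From now on $d$ ranges over the nonempty classes. These have $d\le2R$, so $\sum_dd\le4R$. Let $\rho=p/q\le1$ and
\[
\Gamma=\max\Big\{0,\ \max_d\, d\ln\frac{\rho|I_d|}{d}\Big\}.
\]
Then $\rho|I_d|e^{-\Gamma/d}\le d$ for every $d$. Markov's inequality, with parameter $\Gamma/t$ on the indices in $(a_0,b]$, gives
\[
\Pr[Z'\le t]\le q^{a_0}e^\Gamma\prod_{a_0<j\le b}\big(q+pe^{-\Gamma x_j/t}\big)
\le e^\Gamma q^b\exp\Big(\sum_d\rho|I_d|e^{-\Gamma/d}\Big)\le e^\Gamma q^be^{4R}.
\]
The variables $Z'$ and $Z''$ are independent and nonnegative, so~\eqref{eq:gain} yields $\Pr[Z\le t]\le e^\Gamma q^b$.

If $\Gamma=0$, take the pattern $(b,b,0)$. Otherwise let $d$ attain the maximum and set $a=\min I_d-1$. Then $b-a\ge|I_d|>d/\rho\ge d$, so $(a,b,d)$ is a pattern. Its cost is at most $d\cdot2t/d+11t=13t$, and
\[
P(a,b,d)=\binom{b-a}{d}\rho^dq^b\ge\Big(\frac{\rho|I_d|}{d}\Big)^dq^b=e^\Gamma q^b.\qedhere
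\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cm}]
\textbf{Lower bound.} Every row satisfies $Z_\ell\ge x_{G_\ell}\ge x_J$, so $\CM(x)\ge H$. If $0<t<\tau/13$, the pattern from Lemma~\ref{lem:pattern} is not likely, and hence $\Pr[Z\le t]<1/(2k)$. By a union bound, all rows exceed $t$ with probability at least $1/2$. Thus $\CM(x)\ge\tau/26$.

\medskip\noindent\textbf{Upper bound.} Fix a likely pattern $(a,b,r)$. If $r=0$ we take $a=b$, which changes neither the cost nor the probability. Let $N_\ell=\sum_{a<j\le b}\eta_{\ell j}$. Among the rows maximizing $\min(G_\ell,a+1)$, let $L$ be the first one with the smallest $N_\ell$.

Condition on all the values $\min(G_\ell,a+1)$ and $N_\ell$. They determine $L$ and $\min(J,a+1)=\min(G_L,a+1)$. The variables $\eta_{Lj}$ with $J<j\le a$ or $j>b$ still have mean $p$. Therefore
\begin{equation}\label{eq:select}
\CM(x)\le\E Z_L\le H+p\sum_{j\le a}x_j\Pr[J<j]+x_{a+1}\E N_L+T(b).
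\end{equation}
For $j\le a$ we have $q^{j-1}\ge q^a\ge P(a,b,r)\ge1/(2k)$. By convexity,
\[
\Pr[J=j]=(1-q^j)^k-(1-q^{j-1})^k\ge kpq^{j-1}(1-q^{j-1})^{k-1}\ge\frac p2\Pr[J<j].
\]
So the second term on the right of~\eqref{eq:select} is at most $2H$.

It remains to prove $\E N_L=O(r)$. If $r=0$ then $N_L=0$, so let $r\ge1$. Let $L_0$ be the first row maximizing $\min(G_\ell,a+1)$. Then $N_L\le N_{L_0}$. As $L_0$ depends only on the indices $j\le a$, the variable $N_{L_0}$ is binomial with mean $\lambda=p(b-a)$. This settles the case $\lambda\le8r$.

Otherwise put $s=\lfloor\lambda/4\rfloor\ge2r$. For $u<s$,
\[
\frac{P(a,b,u+1)}{P(a,b,u)}=\frac{(b-a-u)p}{(u+1)q}\ge\frac{\lambda-u}{u+1}\ge2.
\]
Hence $P(a,b,u)\ge2^{u-r}/(2k)$ for $r\le u\le s$. If some row shows $(a,b,u)$, then $N_L\le u$. It follows that $\Pr[N_L>u]\le\exp(-2^{u-r-1})$ in this range. By Cauchy--Schwarz,
\begin{align*}
\E N_L&\le\sum_{u=0}^{s-1}\Pr[N_L>u]+\sqrt{\E[N_{L_0}^2]\Pr[N_L>s]}\\
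&\le r+O(1)+\sqrt{(\lambda^2+\lambda)\exp(-2^{s/2-1})}=r+O(1),
\end{align*}
where the last step uses $\lambda<4(s+1)$. We have shown that every likely pattern satisfies
\begin{equation}\label{eq:cmupper}
\CM(x)\le3H+O(rx_{a+1})+T(b).
\end{equation}
Choosing one of cost $\tau$ finishes the proof.
\end{proof}

For many inputs the minimization over patterns can be avoided.

\begin{corollary}\label{cor:simple}
Let $\Lambda=B\ln2k$. For every $x$,
\[
\max\{H,\tfrac12T(2\Lambda)\}\le\CM(x)\le3H+T(\Lambda/2).
\]
Moreover, $\CM(x)=\Theta_k\big(\frac1B\sum_j\min(1,j/B)^{k-1}x_j\big)$.
\end{corollary}

\begin{proof}
For $b=\lfloor\Lambda/2\rfloor$ the pattern $(b,b,0)$ is likely, so~\eqref{eq:cmupper} gives the upper bound. By Jensen's inequality, $e^{-\theta\CM(x)}\le\E\max_\ell e^{-\theta Z_\ell}\le k\,\E e^{-\theta Z}$ for $\theta>0$. That is,
\begin{equation}\label{eq:softmin}
\CM(x)\ge-\theta^{-1}\ln\big(k\,\E e^{-\theta Z}\big).
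\end{equation}
Now let $b=\lfloor2\Lambda\rfloor\ge2B\ln k$. If $x_b=0$ then $T(2\Lambda)=0$. Otherwise \eqref{eq:laplace} and~\eqref{eq:softmin} with $\theta=1/x_b$ give $\CM(x)\ge x_b(\frac b{2B}-\ln k)+\frac12T(b)\ge\frac12T(2\Lambda)$.

For the last claim, $\Pr[J=j]$ lies between $pq^{j-1}(1-q^j)^{k-1}$ and $k$ times this value. So it is $O_k(p\min(1,j/B)^{k-1})$ for all $j$, and it has this order for $j\le2\Lambda$. Also $\min(1,j/B)\ge1/3$ for $j>\Lambda/2$. The claim follows by comparing the coefficients of each $x_j$.
\end{proof}

\begin{corollary}\label{cor:cmzipf}
If $f_j=1/j$, $k\ge2$ and $n\ge kB$, then for every query
\[
\CM(x)=\frac{\ln(n/B)-\ln\ln2k\pm O(1)}B .
\]
\end{corollary}

\begin{proof}
We have $T(s)=(\ln(n/s)\pm O(1))/B$ for $1\le s\le n$, a range that contains $\Lambda/2$ and $\Lambda$. The upper bound follows from Corollary~\ref{cor:simple}, because
\[
H\le\E\frac1J=\sum_j\frac{\Pr[J\le j]}{j(j+1)}\le\sum_j\frac{\min(1,j/B)^2}{j(j+1)}\le\frac2B.
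\]
For the lower bound use~\eqref{eq:softmin} and the first inequality of~\eqref{eq:laplace} with $\theta=\Lambda$, keeping only the terms $j>\Lambda$. Since $1-e^{-z}\ge z-z^2/2$ and $\|x_{>s}\|_2^2\le2/s$,
\[
\CM(x)\ge T(\Lambda)-\frac{\Lambda}{2B}\|x_{>\Lambda}\|_2^2-\frac{\ln k}\Lambda\ge T(\Lambda)-\frac2B.\qedhere
\]
\end{proof}

As $k\le n/B$, this sharpens~\cite[Theorem~3.1]{AIV19} to $(1+o(1))\ln(n/B)/B$ when $n/B\to\infty$. When $n/B$ is bounded, so is $k$, and that theorem follows from the last claim of Corollary~\ref{cor:simple}.

\begin{remark}
Theorem~\ref{thm:cm} needs the patterns with $r>0$. Let $B=2$ and $k=2^m$, and let $x$ consist of $b=m+\lfloor\log_2m\rfloor$ ones. The pattern $(0,b,1)$ is likely, so the error is $O(1)$. Every likely pattern with $r=0$ costs at least $(\lfloor\log_2m\rfloor-1)/2$, which grows like $\log\log k$.
\end{remark}

\section{Tight Bounds for Count-Sketch}\label{sec:cs}

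Let $Q(t)=\Pr[|X|\le t]$ and $\xi(y)=\min\{t\ge0:Q(t)\ge y\}$. If $U$ is uniform on $(-1,1)$, then $\operatorname{sign}(U)\xi(|U|)$ is distributed as $X$. This is a nondecreasing function of $U$, so it commutes with medians. The median of $k$ copies of $U$ has density proportional to $(1-y^2)^{(k-1)/2}$. Consequently
\begin{equation}\label{eq:quantile}
\CS(x)=c_k\int_0^1(1-y^2)^{(k-1)/2}\xi(y)\,dy=\int_0^\infty\beta(Q(t))\,dt,
\end{equation}
where $\beta(z)=c_k\int_z^1(1-y^2)^{(k-1)/2}dy$ and $c_k$ is chosen so that $\beta(0)=1$. The function $\beta$ is decreasing and convex. We have $c_k=\Theta(\sqrt k)$, and $c_k/\sqrt k\to\sqrt{2/\pi}$ as $k\to\infty$.

Our bound for general vectors is an average of tail norms. For real $w>0$ and $0<y<1$ define
\begin{align*}
A_w(y)&=\min\Big\{e^{b/w}\frac{\|x_{>b}\|_2}{\sqrt w}: b\in\mathbb Z,\ 0\le b\le2w\ln\frac1y\Big\},\\
\Psi_w(x)&=\sqrt k\int_0^1y(1-y^2)^{k/2-1}A_w(y)\,dy.
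\end{align*}
Two lemmas will serve in both of the following subsections.

\begin{lemma}\label{lem:quantile}
Let $0<y<1$ and $v=1-y^2$.
\begin{enumerate}
\item[(i)] For every integer $0\le b\le\frac B4\ln\frac1y$, we have $\xi(y)=O\big(ye^{2b/B}S(b)/\sqrt v\big)$.
\item[(ii)] If $v\le1/16$, then $\xi(y)\ge\max\{x_{\lceil32Bv\rceil},S/2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X_{>b}$ for the part of $X$ coming from the indices $j>b$. It has variance $S(b)^2$.

(i) We have $q^b\ge\sqrt y$ and $Q(t)\ge q^b\Pr[|X_{>b}|\le t]$. So $\xi(y)$ is at most the $z$-quantile of $|X_{>b}|$, where $z=y/q^b\le\sqrt y$. Let $c$ be the constant of Theorem~\ref{thm:mp}. If $z\le c$, that theorem bounds the quantile by $zS(b)/c$. If $z>c$, Chebyshev's inequality bounds it by $S(b)/\sqrt{1-z}$. In both cases it is $O(zS(b)/\sqrt{1-z})$. Now use $z\le ye^{2b/B}$ and $1-z\ge1-\sqrt y\ge v/4$.

(ii) Since $v\ge1-y$, the inequality $\Pr[|X|\ge t]>v$ implies $\xi(y)\ge t$. Adding an independent symmetric variable to a number does not decrease its absolute value with probability at least $1/2$. Conditioning on the first colliding index therefore gives
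\[
\Pr[|X|\ge x_j]\ge\tfrac12(1-q^j)\ge\tfrac14\min(1,j/B).
\]
This exceeds $v$ for $j=\lceil32Bv\rceil$ and for $j=B$. It only remains to prove $\xi(y)\ge S/2$ when $x_B<S$. In that case $\E X_{>B}^4\le3S^4+x_B^2S^2\le4S^4$. The Paley--Zygmund inequality gives $\Pr[|X_{>B}|\ge S/2]\ge9/64$, and so $\Pr[|X|\ge S/2]\ge9/128>v$.
\end{proof}

Substituting $v=1-y^2$ in~\eqref{eq:quantile}, part (ii) shows that for every $x$,
\begin{equation}\label{eq:M}
\CS(x)=\Omega(M(x)),\qquad\text{where}\quad M(x)=\sqrt k\int_0^{1/16}v^{(k-1)/2}\big(x_{\lceil32Bv\rceil}+S\big)\,dv.
\end{equation}
The second lemma is an inequality of Hardy type.

\begin{lemma}\label{lem:hardy}
For $w>0$ and $0<\delta\le1$,
\[
\int_{\sqrt{1-\delta}}^1y(1-y^2)^{k/2-1}A_w(y)\,dy
=O\left(\int_0^\delta v^{(k-1)/2}\Big(x_{\lceil wv\rceil}+\frac{\|x_{>w\delta}\|_2}{\sqrt{w\delta}}\Big)dv\right).
\]
\end{lemma}

\begin{proof}
Put $v=1-y^2\le2\ln(1/y)$. The choice $b=\lfloor wv\rfloor$ shows that the left side is at most $\frac e2\int_0^\delta v^{k/2-1}\|x_{>wv}\|_2w^{-1/2}\,dv$. The interval $(2^mwv,2^{m+1}wv]$ contains at most $2^{m+1}wv$ integers, so
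\[
\frac{\|x_{>wv}\|_2}{\sqrt w}\le\frac{\|x_{>w\delta}\|_2}{\sqrt w}+\sum_{m\ge0:\,2^mv<\delta}\sqrt{2^{m+1}v}\;x_{\lceil2^mwv\rceil}.
\]
Integrate against $v^{k/2-1}$ over $(0,\delta)$. For the first term use $\int_0^\delta v^{k/2-1}dv\le2\delta^{-1/2}\int_0^\delta v^{(k-1)/2}dv$. After rescaling $v$, the $m$th term of the sum contributes
$\sqrt2\,2^{-mk/2}\int_0^\delta v^{(k-1)/2}x_{\lceil wv\rceil}\,dv$. Finally, $\sum_m2^{-mk/2}=O(1)$.
\end{proof}

\subsection{Arbitrary frequencies}

\begin{theorem}\label{thm:csall}
Let $k$ be odd, $B\ge2$ and $x$ arbitrary. Obtain $x'$ by multiplying the entries of $x$ by independent uniform factors from $[1/2,1]$ and sorting. Then
\[
\CS(x)=O(\Psi_{B/8}(x))\qquad\text{and}\qquad\E\,\CS(x')=\Omega(\Psi_{32B}(x)).
\]
\end{theorem}

The function $\Psi_w$ is nondecreasing in each entry of $x$. Since $x'\le x$, every valid upper bound on $\CS$ with this monotonicity is $\Omega(\Psi_{32B})$. The upper bound can lie far below the scale $S/\sqrt k$ of~\cite{MP14}. For example, let $x_j=e^{-16j/B}$ for $j<n$, with $n>2B$. Then $S=\Theta(1)$, while $A_{B/8}(y)=O(y^2)$ and hence $\CS(x)=O(k^{-3/2})$.

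\begin{proof}
\textbf{Upper bound.} Lemma~\ref{lem:quantile}(i) gives $\xi(y)=O(yA_{B/8}(y)/\sqrt{1-y^2})$. Insert this in~\eqref{eq:quantile}.

\medskip\noindent\textbf{Lower bound.} Let $w=32B$ and $y_0=\sqrt{15/16}$. By Lemma~\ref{lem:hardy} with $\delta=1/16$, the range $y>y_0$ contributes $O(M(x))$ to $\Psi_w(x)$. This is $O(\CS(x'))$ by~\eqref{eq:M}, because $x'\ge x/2$.

For the range $y\le y_0$, let $\bar Q(t)=\Pr[|\sum_jx_ju_j\eta_j\sigma_j|\le t]$, where the probability includes the random factors $u_j$. Let $\bar\xi$ be its quantile function. By~\eqref{eq:quantile} and the convexity of $\beta$,
\[
\E\,\CS(x')\ge\int_0^\infty\beta(\bar Q(t))\,dt=c_k\int_0^1(1-y^2)^{(k-1)/2}\bar\xi(y)\,dy.
\]
As $\sqrt{1-y^2}\ge1/4$ for $y\le y_0$, it suffices to prove $\bar\xi(y)\ge yA_w(y)/36$ there.

Fix such a $y$ with $A=A_w(y)>0$. Let $V=\sum_jx_j^2\eta_j$ and $R=A/\sqrt V\in(0,\infty]$. We can write $u_j\sigma_j=\frac34\sigma_j+\frac12U_j$, where the $U_j$ are uniform on $[-\frac12,\frac12]$ and independent of the signs. Conditionally on $\eta$ and $\sigma$ with $V>0$, Theorem~\ref{thm:ball} bounds the probability of the event defining $\bar Q(t)$ by $4\sqrt2\,t/\sqrt V\le6tR/A$.

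Let $K=\lfloor2w\ln(1/y)\rfloor$. For integers $0\le b\le K$, the definition of $A$ gives $A^2e^{-2b/w}\le S(b)^2/2$. Hence
\[
\Pr[R>e^{b/w}]\le\Pr[V\le S(b)^2/2]\le e^{-b/(2B)}.
\]
The last inequality is trivial for $b=0$. For $b\ge1$ it follows from Markov's inequality and~\eqref{eq:laplace}, applied to $V$ with $\theta=1/x_b^2$; here $x_b>0$ because $A>0$. Since $y_0\le e^{-1/32}$, we obtain
\begin{align*}
\Pr[R>e^{K/w}]&\le e^{1/4}y^{32}\le y/2,\\
\E\min(R,e^{K/w})&\le1+(e^{1/w}-1)\sum_{b\ge0}e^{b/w-b/(2B)}\le1+e^{1/w}\le3.
\end{align*}
Thus $\bar Q(t)\le y/2+18t/A$, which is less than $y$ for $t<yA/36$.
\end{proof}

\begin{remark}
For unbounded $k$, the order of $\CS(x)$ is not determined by the orders of the entries of $x$. Take $B=2$. The vectors $(1,1)$ and $(1,\frac12)$ have $Q(0)=3/8$ and $Q(0)=1/4$. By~\eqref{eq:quantile}, the first has error at most $2\beta(3/8)$ and the second has error at least $\beta(1/4)/2$. The ratio is exponential in $k$. So the perturbation in Theorem~\ref{thm:csall} cannot be dropped.
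\end{remark}

\subsection{Regular frequencies or few hash functions}

In the following two situations, neither a perturbation nor a change of width is needed.

\begin{theorem}\label{thm:cs}
Let $k$ be odd, $B\ge2$, and $\Phi$ as in~\eqref{eq:Phi}.
\begin{enumerate}
\item[(a)] For every $x$, we have $\CS(x)=\Theta_k(\Phi(x))$.
\item[(b)] For every $D$-regular $x$, we have $\CS(x)=\Theta_D(\Phi(x))$.
\end{enumerate}
\end{theorem}

For (b) we need a bound on the characteristic function $\varphi(\theta)=\prod_j(q+p\cos\theta x_j)\ge0$ of $X$.

\begin{lemma}\label{lem:fourier}
Let $k\ge3$, let $x\ne0$ be $D$-regular, and put $N=\lfloor(kB-1)/2\rfloor$ and $\gamma=\log_{2D}(4/3)$. Then
\[
\varphi(\theta)\le2\exp\big(-|\theta S|^\gamma/(8D^2)\big)\qquad\text{for }|\theta|\le1/x_N.
\]
\end{lemma}

\begin{proof}
Regularity gives $x_{2N}>0$. Since $N\ge B$, also $S\ge x_{2B}>0$. Define the nondecreasing function $F(\theta)=p\sum_j\min(1,\theta^2x_j^2)$ for $\theta>0$. We have $F(1/S)\ge1$: use the indices $j>B$ if $x_B\le S$, and the indices $j\le B$ otherwise.

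Let $0<\theta\le1/x_N$. Let $m<N$ be the number of entries with $\theta x_j>1$, and put $\Sigma=\sum_{j>m}\theta^2x_j^2$, so that $F(\theta)=p(m+\Sigma)$. By regularity, $\theta x_j>1/D$ for all $j\le2m$. This has two consequences. First, $m\le D^2\Sigma$. Using $1-\cos z\ge z^2/3$ on $[0,1]$, we get
\[
\varphi(\theta)\le e^{-p\Sigma/3}\le e^{-F(\theta)/(6D^2)}.
\]
Second, $F(D\theta)\ge p\max(2m,\Sigma)$, and so $F(\theta/2)\le p(m+\Sigma/4)\le\frac34F(D\theta)$.

Applying the last inequality at $\theta/D$ shows $F(\theta)\ge\frac43F(\theta/(2D))$ for all $\theta\le1/x_N$. If also $\theta\ge1/S$, iterating $\lfloor\log_{2D}(\theta S)\rfloor$ times gives $F(\theta)\ge\frac34(\theta S)^\gamma$, and the lemma follows. For $|\theta|<1/S$ the claimed bound exceeds $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Apply Theorem~\ref{thm:csall} and Lemma~\ref{lem:hardy} with $w=B/8$ and $\delta=1$. Since $S(B/8)\le x_{\lceil B/8\rceil}+S$, we obtain
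\begin{equation}\label{eq:csupper}
\CS(x)=O\Big(\sqrt k\int_0^1v^{(k-1)/2}\big(x_{\lceil Bv/8\rceil}+S\big)\,dv\Big).
\end{equation}

(a) Substitute $z=v/8$ in~\eqref{eq:csupper} and $z=32v$ in~\eqref{eq:M}. Together they give
\[
\CS(x)=\Theta_k\Big(S+\int_0^1z^{(k-1)/2}x_{\lceil Bz\rceil}\,dz\Big)=\Theta_k\Big(S+\frac1B\sum_{j\le B}(j/B)^{(k-1)/2}x_j\Big).
\]
The term $j=B$ is at most $2^{(k-1)/2}$ times the term $j=B-1$, so this is $\Theta_k(\Phi(x))$.

(b) We may assume that $x\ne0$ and, by (a), that $k$ is sufficiently large in terms of $D$. Put $\kappa=\log_2D$. Repeated doubling and $x_{2B}\le S$ give
\[
x_j\le D(B/j)^\kappa x_B\le D^2(B/j)^\kappa S\qquad(j\le B).
\]
For $k\ge4\kappa+2$, it follows that the integral in~\eqref{eq:csupper} is $O_D(S/k)$. By~\eqref{eq:riemann}, so is the first term of $\Phi(x)$. Hence $\Phi(x)=\Theta_D(S/\sqrt k)$ and $\CS(x)=O_D(S/\sqrt k)$.

For the lower bound put $t=2S/\sqrt k$. For $k\ge7$ we have $N-B\ge kB/4$. Thus $S^2\ge kx_N^2/4$, that is, $t\ge x_N$. Lemma~\ref{lem:fourier} and Theorem~\ref{thm:esseen} give
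\[
Q(t)=O\Big(t\int_{-1/t}^{1/t}\varphi(\theta)\,d\theta\Big)=O_D(t/S).
\]
So $Q(t)\le C_D/\sqrt k$ for a constant $C_D$, and~\eqref{eq:quantile} gives $\CS(x)\ge t\,\beta(C_D/\sqrt k)$. As $k\to\infty$, the last factor tends to $\sqrt{2/\pi}\int_{C_D}^\infty e^{-z^2/2}dz>0$. Therefore $\CS(x)=\Omega_D(S/\sqrt k)$.
\end{proof}

We can now remove both the factor $\log k$ and the hypothesis $k\le B$ from~\cite[Theorem~4.4]{AIV19}.

\begin{corollary}\label{cor:cszipf}
Let $f_j=1/j$, let $k\ge3$ be odd, and let $n\ge kB$. For every query, $\CS(x)=\Theta(1/(B\sqrt k))$. As $\min(k,B)\to\infty$, uniformly in $n$ and the query,
\[
\CS(x)=(1+o(1))\,\frac{(\pi/2)^{3/2}}{B\sqrt k}.
\]
\end{corollary}

\begin{proof}
The vector $x$ is $3$-regular and $S=\Theta(1/B)$. By~\eqref{eq:riemann}, the first term of $\Phi(x)$ is at most $2/((k-1)B)$. Theorem~\ref{thm:cs}(b) gives the first claim.

For the second, consider any sequence of instances with $k,B\to\infty$, and fix a real $u$. Each factor of $\varphi(Bu)$ is $1-O(p)$, and $n/B\to\infty$. Including the queried item changes the following sum by at most $2p$. Hence
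\[
-\ln\varphi(Bu)=(1+O(p))\,p\sum_j\big(1-\cos(uBx_j)\big)\longrightarrow\int_0^\infty\Big(1-\cos\frac us\Big)ds=\frac\pi2|u|,
\]
where the Riemann sums are dominated by $\min(2,u^2/s^2)$. The function $e^{-\pi|u|/2}$ is the characteristic function of a Cauchy law whose density at zero is $2/\pi^2$.

Let $W$ be independent of $X$, with density proportional to $(\sin s/s)^4$. It has finite variance, and its characteristic function vanishes outside $[-4,4]$. So the characteristic function of $BX+16W/k$ vanishes for $|u|>k/4$ and converges pointwise to $e^{-\pi|u|/2}$. Since $1/x_N\ge N\ge kB/4$, Lemma~\ref{lem:fourier} bounds it by a fixed integrable function. By Fourier inversion, the density of $BX+16W/k$ converges uniformly to the Cauchy density.

Chebyshev's inequality gives $\Pr[|16W/k|>k^{-2/3}]=O(k^{-2/3})$, and $k^{-2/3}=o(k^{-1/2})$. It follows that for all fixed $s,z>0$,
\[
\sqrt k\,Q\Big(\frac s{B\sqrt k}\Big)\to\frac{4s}{\pi^2},\qquad\text{and hence}\qquad B\sqrt k\,\xi\Big(\frac z{\sqrt k}\Big)\to\frac{\pi^2z}4 .
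\]
By~\eqref{eq:quantile},
\[
B\sqrt k\,\CS(x)=\frac{c_k}{\sqrt k}\int_0^{\sqrt k}\Big(1-\frac{z^2}k\Big)^{(k-1)/2}B\sqrt k\,\xi\Big(\frac z{\sqrt k}\Big)dz.
\]
Lemma~\ref{lem:quantile}(i) with $b=\lfloor B(1-y^2)/8\rfloor$, together with $\|x_{>s}\|_2^2\le2/s$, gives $\xi(y)=O(y/(B(1-y^2)))$. For $k\ge7$ the integrand is therefore $O(ze^{-z^2/4})$. By dominated convergence the limit is
$\sqrt{2/\pi}\cdot\frac{\pi^2}4\int_0^\infty ze^{-z^2/2}dz=(\pi/2)^{3/2}$.
\end{proof}

\section{Learned Count-Sketch for Zipfians}\label{sec:learned}

The learned sketches of~\cite{HIKV19} count the items selected by an oracle exactly and sketch the rest. If the selection is independent of the hash functions, our general theorems apply to the remaining frequencies. We carry this out for a perfect oracle, which selects the $B_1$ heaviest items.

\begin{theorem}\label{thm:learned}
Let $f_j=1/j$ and let $k\ge3$ be odd. Suppose that the items $1,\dots,B_1$ are counted exactly and the others enter a Count-Sketch with $k$ rows and $B_2=kB$ counters in total. If $n\ge\max(B_1+B_2,2B_1)$, then for every $i>B_1$,
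\[
\E|\tilde f_i-f_i|=\Theta\left(\frac1{\sqrt{B_2(B_1+B_2/k)}}\right).
\]
\end{theorem}

\begin{proof}
Here $1/(B_1+j+1)\le x_j\le1/(B_1+j)$ for $j<n-B_1$, so $x$ is $3$-regular. Put $m=B_1+B$. We have $n-B_1\ge\max(B_1,3B)\ge3m/4$. Hence $x_{>B}$ has $n-B_1-B-1\ge(n-B_1)/2\ge3m/8$ positive entries. The first $\lceil3m/8\rceil$ of them are at least $1/(3m)$. Also $\|x_{>B}\|_2^2\le\sum_{j>m}j^{-2}\le1/m$. So the second term of $\Phi(x)$ is $\Theta(1/\sqrt{kBm})$.

For $j<B$ we have $(j/B)x_j\le1/m$. By~\eqref{eq:riemann}, the first term of $\Phi(x)$ is at most $2/((k-1)m)=O(1/\sqrt{kBm})$. Now apply Theorem~\ref{thm:cs}(b).
\end{proof}

\begin{remark}
This answers the question in~\cite[Remark~5.6]{AIV19}. While $B_1\le B_2/k$, the error of a sketched item keeps the order $\sqrt k/B_2$ that it has without an oracle. Beyond that point it has order $1/\sqrt{B_1B_2}$. In particular, the lower bound $\Omega(1/B_2)$ of~\cite{AIV19} is tight for all odd $k\ge3$ when $B_1=\Theta(B_2)$.
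\end{remark}

\begin{thebibliography}{ACGSW25}

\bibitem[ACGSW25]{ACGSW25} A.~Aamand, J.~Y. Chen, S.~Gollapudi, S.~Silwal, and H.~Wu. Learning-augmented frequent directions. In \emph{ICLR}, 2025.

\bibitem[ACNSV23]{ACNSV23} A.~Aamand, J.~Y. Chen, H.~L. Nguyen, S.~Silwal, and A.~Vakilian. Improved frequency estimation algorithms with and without predictions. In \emph{NeurIPS}, 2023.

\bibitem[AIV19]{AIV19} A.~Aamand, P.~Indyk, and A.~Vakilian. (Learned) frequency estimation algorithms under Zipfian distribution. arXiv:1908.05198, 2019.

\bibitem[Bal86]{Ball86} K.~Ball. Cube slicing in $\mathbb R^n$. \emph{Proc. Amer. Math. Soc.}, 97:465--473, 1986.

\bibitem[CCFC02]{CCFC02} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, pages 693--703, 2002.

\bibitem[CM05a]{CM05a} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms}, 55(1):58--75, 2005.

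\bibitem[CM05b]{CM05b} G.~Cormode and S.~Muthukrishnan. Summarizing and mining skewed data streams. In \emph{SDM}, pages 44--55, 2005.

\bibitem[Ess66]{Ess66} C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 5:210--216, 1966.

\bibitem[HIKV19]{HIKV19} C.-Y. Hsu, P.~Indyk, D.~Katabi, and A.~Vakilian. Learning-based frequency estimation algorithms. In \emph{ICLR}, 2019.

\bibitem[IM26]{IM26} R.~Inami and Y.~Matsui. Fast construction of learned Count-Min sketch via ternary search. arXiv:2608.08615, 2026.

\bibitem[LPT21]{LPT21} K.~G. Larsen, R.~Pagh, and J.~T\v{e}tek. CountSketches, feature hashing and the median of three. In \emph{ICML}, 2021.

\bibitem[LWZ81]{LWZ81} R.~LePage, M.~Woodroofe, and J.~Zinn. Convergence to a stable distribution via order statistics. \emph{Ann. Probab.}, 9:624--632, 1981.

\bibitem[MP14]{MP14} G.~T. Minton and E.~Price. Improved concentration bounds for Count-Sketch. In \emph{SODA}, pages 669--686, 2014.

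\bibitem[SB26]{SB26} L.~Schmierer and I.-O. Bercea. The heavy hitter oracle: enhancing frequency estimation in skewed data streams. In \emph{NeurIPS}, 2026. arXiv:2611.39793.

\bibitem[Tin18]{Ting18} D.~Ting. Count-Min: optimal estimation and tight error bounds using empirical error distributions. In \emph{KDD}, 2018.

\end{thebibliography}

\appendix

\section{Count-Min and Count-Sketch for General Zipfians}\label{app:power}

In this appendix constants may depend on the exponent $\alpha$. The first formula below closes the gap in~\cite[Theorem~A.2]{AIV19}.

\begin{theorem}
Let $f_j=j^{-\alpha}$, $k\ge2$ and $n\ge kB$. Assume $\alpha>1$ for Count-Min, and $\alpha>1/2$ and $k$ odd for Count-Sketch. For every query,
\[
\CM(x)=\begin{cases}\Theta(B^{-k}),&k<\alpha,\\ \Theta(B^{-\alpha}\log B),&k=\alpha,\\ \Theta(B^{-\alpha}(\log k)^{1-\alpha}),&k>\alpha,\end{cases}
\qquad
\CS(x)=\begin{cases}\Theta(B^{-(k+1)/2}),&k<2\alpha-1,\\ \Theta(B^{-\alpha}\log B),&k=2\alpha-1,\\ \Theta(B^{-\alpha}k^{-1/2}),&k>2\alpha-1.\end{cases}
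\]
\end{theorem}

\begin{proof}
\textbf{Count-Min.} Let $k_0=\lfloor\alpha\rfloor+1$. If $k\le\max(30,2k_0)$, the last claim of Corollary~\ref{cor:simple} gives $\CM(x)=\Theta(B^{-k}\sum_{j\le B}j^{k-1-\alpha})$, since the indices $j>B$ add only $O(B^{-\alpha})$. This evaluates as stated.

For larger $k$ we have $n\ge kB\ge6\Lambda$. So $T(2\Lambda)$ and $T(\Lambda/2)$ are both $\Theta(\Lambda^{1-\alpha}/B)$, which is the claimed order. By Corollary~\ref{cor:simple}, it remains to bound $H$. For $j\le\Lambda/4$ we have $q^j\ge(2k)^{-1/2}$, and hence
\[
\Pr[J\le j]=(1-q^j)^{k_0}(1-q^j)^{k-k_0}\le\min(1,j/B)^{k_0}e^{-\sqrt{k/8}}.
\]
Therefore
\[
H\le\E J^{-\alpha}\le\alpha\sum_jj^{-\alpha-1}\Pr[J\le j]=O\big(B^{-\alpha}e^{-\sqrt{k/8}}+\Lambda^{-\alpha}\big)=O(\Lambda^{1-\alpha}/B).
\]

\medskip\noindent\textbf{Count-Sketch.} The vector $x$ is $3^\alpha$-regular and $S=\Theta(B^{-\alpha})$. Theorem~\ref{thm:cs}(b) gives
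\[
\CS(x)=\Theta\Big(B^{-(k+1)/2}\sum_{j<B}j^{(k-1)/2-\alpha}+B^{-\alpha}k^{-1/2}\Big).
\]
This yields the first two cases. In the third, $(k+1)/2-\alpha=\Omega(k)$, so the first term is $O(B^{-\alpha}/k)$ by~\eqref{eq:riemann}.
\end{proof}

\section{Small-ball bounds}\label{app:tools}

We use the Paley--Zygmund inequality in the form $\Pr[Y\ge\frac14\E Y]\ge\frac9{16}(\E Y)^2/\E Y^2$ for $Y\ge0$, together with the following three results.

\begin{theorem}[Minton and Price~{\cite[Corollary~3.2]{MP14}}]\label{thm:mp}
There is an absolute constant $c>0$ with the following property. Let $Y$ be a finite sum of independent symmetric variables, each of which is zero with probability at least $1/2$, and let $s^2=\E Y^2<\infty$. Then $\Pr[|Y|\le\varepsilon s]\ge c\varepsilon$ for $0<\varepsilon\le1$.
\end{theorem}

\begin{theorem}[Esseen~\cite{Ess66}]\label{thm:esseen}
If a real random variable $Y$ has characteristic function $\varphi_Y$, then for all $t>0$,
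$\Pr[|Y|\le t]=O\big(t\int_{-1/t}^{1/t}|\varphi_Y(\theta)|\,d\theta\big)$.
\end{theorem}

\begin{theorem}[Ball~\cite{Ball86}]\label{thm:ball}
Let $U_1,\dots,U_m$ be independent and uniform on $[-\frac12,\frac12]$, and let $a\in\mathbb R^m$ be nonzero. The density of $\sum_ja_jU_j$ is at most $\sqrt2/\|a\|_2$.
\end{theorem}

\end{document}
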